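\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{A Rigidity Theorem for Exponential Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simple Exponential Smoothing estimates the trend of a time series by a geometrically weighted average of its past. Bernardi, Lanconelli and Lauria bounded its asymptotic mean square error for every Lipschitz trend observed in weakly stationary noise. We prove a converse. Any estimator, linear or not, that obeys their bound for all such processes agrees asymptotically with exponential smoothing on every data sequence with bounded increments. Agreement also holds in probability for Lipschitz trends in stationary Gaussian noise whose spectral density is bounded away from zero and infinity. Consequently the bound cannot be lowered for one autocovariance and Lipschitz constant without failing for another such pair. We then determine what two relaxations allow. If the variance term may grow by a factor $1+\delta$, the largest relative reduction of the trend term is asymptotic to an explicit multiple of $\delta\log(1/\delta)$. If the noise variance has a known cap, the largest uniform improvement is exponentially small in the cap, and we find it up to constant factors.
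\end{abstract}

\section{Introduction}

Simple Exponential Smoothing (SES), which goes back to \citet{brown}, summarizes a time series $X_1,X_2,\dots$ through the recursion
\begin{align}\label{ses}
S_1=X_1,\qquad S_t=(1-\alpha)S_{t-1}+\alpha X_t,
\end{align}
where $\alpha\in\,]0,1[$ is the smoothing parameter. It gives the optimal forecast in certain stochastic models, \citet{muth,ord}, and it often performs well far from them; see the survey by \citet{gardner}. To account for this robustness, \citet[Theorem 3.3]{bll} considered observations $X_t=m_t+\epsilon_t$, where the deterministic trend satisfies $|m_{t+1}-m_t|\le K$ and the noise is weakly stationary with autocovariance $\gamma$. They proved that
\begin{align}\label{bll}
\limsup_{t\to\infty}\E[(S_t-m_t)^2]\le \frac{\alpha}{2-\alpha}\sum_{k\in\mathbb Z}(1-\alpha)^{|k|}\gamma(k)+\frac{(1-\alpha)^2}{\alpha^2}K^2 .
\end{align}
For SES itself, equality holds on a linear trend. The question is whether another estimator can keep the guarantee \eqref{bll} everywhere and improve on it somewhere.

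One would expect so. The bound is asymptotic and concerns one process at a time, so a competitor has unlimited data from which to learn the noise, retune $\alpha$, or recognize a special trend. Guarantees of this pointwise kind can usually be beaten by Hodges-type modifications, \citet{lecam,blz}. Moreover, for Gaussian noise, minimax linear estimators of a function at a point can be improved by nonlinear ones, \citet{ss}.

The optimality results known to us fix the noise model. SES is a one-sided kernel estimator, \citet{gpw}. Minimax linear weights for uncorrelated noise are given by \citet{sy}, and \citet{donoho} showed that in Gaussian noise the best linear estimator is within a factor $1.25$ of the minimax risk. Recently \citet{kho} proved that a tuned constant step size is minimax up to constant factors for cumulative error, under white or autoregressive Gaussian noise and over a range of budgets on the squared increments of the trend. These results do not decide whether \eqref{bll} can be improved. Closer in spirit is the theorem of \citet{pp} and \citet{portnoy}: in a linear model, an estimator that is unbiased under all error laws and covariances must be linear. There the hypothesis is an exact identity at a fixed sample size, whereas ours is an asymptotic inequality.

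In this paper we show that \eqref{bll} admits no improvement, because it determines the estimator. Every procedure that satisfies it for all the processes above agrees asymptotically with SES on every sequence with bounded increments. We also prove a stable version of this statement, and we give matching upper and lower bounds on what can be gained when the requirement is relaxed.

In Section \ref{bayes} we explain how a linear smoother can be the posterior mean under a large family of laws. Section \ref{main} contains the assumptions and the theorems, and Section \ref{examples} applies them to the examples of \citet{bll}. The proofs are in Section \ref{proofs}.

\section{Exponential Smoothing as an Almost Bayes Rule}\label{bayes}

We fix $\alpha$ throughout and set
\[
\beta:=1-\alpha,\qquad b:=\beta/\alpha,\qquad w_j:=\alpha\beta^j\quad(j\ge0).
\]
For a real sequence $x$, let $S_t(x)$ be the output of \eqref{ses}. With the convention $x_t=S_t(x)=x_1$ for $t\le0$, we have
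\begin{align}\label{rep}
S_t(x)=\sum_{j\ge0}w_jx_{t-j}=x_t-\sum_{k\ge1}\beta^k(x_{t-k+1}-x_{t-k}).
\end{align}
The bias of SES is therefore at most $bK$ in absolute value, and tends to $-bK$ when $m_t=Kt$. Its variance tends to
\[
V(\gamma):=\sum_{i,j\ge0}w_iw_j\gamma(i-j)=\frac{\alpha}{2-\alpha}\sum_{k\in\mathbb Z}\beta^{|k|}\gamma(k)\le\gamma(0).
\]
The right-hand side of \eqref{bll} is
\[
B(\gamma,K):=V(\gamma)+b^2K^2 .
\]

If the noise is a finite moving average, a truncation of the first sum in \eqref{rep} is a linear form $\langle a,Z\rangle$ in a finite vector $Z$ of innovations. Weak stationarity constrains only two moments of $Z$. We now use the remaining freedom to make this linear form a posterior mean.

Let $a\ne0$ and $d>0$, and define $h>d$ by $|a|^2=hd-d^2$. Call a probability law $Q$ \emph{balanced} if it is symmetric under $z\mapsto-z$, is supported in $\{|\langle a,z\rangle|\le h\}$, and satisfies
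\[
\int zz^{\top}dQ=I+aa^{\top}/d^2 .
\]
For $s\in\{-1,1\}$ put
\begin{align}\label{tilt}
Q^s(dz):=\Big(1+\frac{s\langle a,z\rangle}{h}\Big)Q(dz).
\end{align}
By symmetry, $Q^s$ is a probability law with the same second moments as $Q$. Its mean is $s(I+aa^\top/d^2)a/h=sa/d$. Hence
\begin{align}\label{moments}
Q^s\text{ has mean }sa/d\text{ and covariance matrix }I .
\end{align}
Now let $s$ be a uniform sign and draw $Z$ from $Q^s$. Then $Z$ has law $Q$, and $\E\langle a,Z\rangle^2=|a|^2+|a|^4/d^2=h^2-hd$. By Bayes' formula,
\begin{align}\label{posterior}
\E[sh\mid Z]=\langle a,Z\rangle,\qquad \E\big[(sh-\langle a,Z\rangle)^2\big]=hd .
\end{align}

We will find autocovariances for which $sh$ is the displacement of a Lipschitz trend and the Bayes risk $hd$ is exponentially close to $B(\gamma,K)$. An estimator obeying \eqref{bll} must then be close to SES under balanced laws. A balanced law can contain any moderately sized distribution with only polynomially small weight, so this closeness transfers to processes of our choosing.

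\begin{remark}
Comparison with nearly Bayes rules is the classical route to admissibility, \citet{blyth}. Passing to a one-dimensional family of trends follows \citet{donoho}, and linear tilts like \eqref{tilt} are used by \citet{hansen}. Our autocovariances are those of white noise plus a stationary sequence whose increments are uncorrelated over a long range of lags. They are stationary imitations of the random walk plus noise model of \citet{muth}.
\end{remark}

\section{Assumptions and statement of the main results}\label{main}

We work under the two assumptions of \citet{bll}.

\begin{assumption}[Trend-stationarity]\label{a1}
The observations are $X_t=m_t+\epsilon_t$, $t\ge1$, where $m$ is deterministic, $\E[\epsilon_t]=0$ and $\E[\epsilon_t\epsilon_{t'}]=\gamma(t-t')$. The function $\gamma$ is even and non-negative definite, and $\gamma\equiv0$ is allowed.
\end{assumption}

\begin{assumption}[Lipschitz trend]\label{a2}
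For some $K>0$, we have $|m_{t+1}-m_t|\le K$ for all $t\ge1$.
\end{assumption}

Let $\mathcal P(\gamma,K)$ be the class of such processes. An \emph{estimator} is any sequence $T$ of Borel functions $T_t:\mathbb R^t\to\mathbb R$. We write $T_t(x)$ for $T_t(x_1,\dots,x_t)$ and define
\[
R(T;\gamma,K):=\sup_{X\in\mathcal P(\gamma,K)}\ \limsup_{t\to\infty}\E[(T_t(X)-m_t)^2].
\]
The limit is taken before the supremum, so no uniformity is asked of $T$. Inequality \eqref{bll} reads $R(S;\gamma,K)\le B(\gamma,K)$. Our main theorem is a converse.

\begin{theorem}[Rigidity]\label{t1}
Let $T$ be an estimator with $R(T;\gamma,K)\le B(\gamma,K)$ for all $\gamma$ and $K$, and let $X$ satisfy Assumptions \ref{a1} and \ref{a2}.
\begin{enumerate}
\item[(i)] We have $\E[T_t(X)-S_t(X)]\to0$. In particular, for every real sequence $x$ with bounded increments,
\[
\lim_{t\to\infty}\big(T_t(x)-S_t(x)\big)=0 .
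\]
\item[(ii)] Suppose that $\epsilon=U+G$, where $U$ is centered and strictly stationary with bounded spectral density, and $G$ is an independent i.i.d.\ centered Gaussian sequence of positive variance. Then $T_t(X)-S_t(X)\to0$ in probability. For this part, the hypothesis on $T$ is needed only for finitely supported $\gamma$.
\item[(iii)] We have $R(T;\gamma,K)=B(\gamma,K)$ for all $\gamma$ and $K$.
\end{enumerate}
\end{theorem}

Part (i) applies to every sample path when the noise is bounded. Part (ii) covers all stationary Gaussian noises whose spectral density lies between two positive constants. Part (iii) says that no estimator satisfies a bound that is nowhere larger than \eqref{bll} and somewhere smaller.

The conclusion of part (i) survives a small loss in the guarantee. Below, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $\alpha$. So do the thresholds implied by ``small'' and ``large'' for $\delta$, $\rho$ and $J$.

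\begin{theorem}[Stability]\label{t2}
Let $\delta>0$ be small, and suppose that $R(T;\gamma,K)\le(1+\delta)B(\gamma,K)$ for all $\gamma$ and $K$. Then for every $X\in\mathcal P(\gamma,K)$,
\[
\limsup_{t\to\infty}\big|\E[T_t(X)-S_t(X)]\big|\le C\big(K+\sqrt{\gamma(0)}\big)\sqrt\delta\,\log^2(1/\delta).
\]
\end{theorem}

There are two natural ways around Theorem \ref{t1}. The first is to trade one term of the bound for the other. Let $\kappa(\delta)$ be the infimum of the numbers $\kappa\ge0$ for which some estimator satisfies
\[
R(T;\gamma,K)\le(1+\delta)V(\gamma)+\kappa\, b^2K^2\quad\text{for all $\gamma$ and $K$}.
\]
The second is to assume a known cap $\gamma(0)\le\rho K^2$. By scaling, the largest improvement that holds for all such $\gamma$ is $K^2\Delta(\rho)$, where
\[
\Delta(\rho):=\sup_T\ \inf_{\gamma(0)\le\rho}\big[B(\gamma,1)-R(T;\gamma,1)\big].
\]

\begin{theorem}[The possible gains]\label{t3}
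As $\delta\to0$,
\begin{align}\label{kappa}
\kappa(\delta)=1-\frac{\delta\log(1/\delta)}{2b\log(1/\beta)}+O(\delta).
\end{align}
For all large $\rho$,
\begin{align}\label{Delta}
c\,\beta^{2\rho/b}\le\Delta(\rho)\le C\,\beta^{2\rho/b}.
\end{align}
In both cases a gain of this size is achieved by an estimator of the form
\begin{align}\label{lag}
T_t=S_t+\lambda(S_t-S_{t-J}).
\end{align}
\end{theorem}

\begin{remark}
On $x_t=t$ the lag of SES tends to $b$, which determines $\alpha$. By Theorem \ref{t1}, no estimator satisfies \eqref{bll} universally for two different values of $\alpha$. In particular, no data-driven tuning attains the bound optimized over $\alpha$ for every process.
\end{remark}

\begin{remark}
Theorem \ref{t1} uses the generality of Assumption \ref{a1}. The processes that defeat a competitor are weakly stationary but need not be strictly stationary, and in part (i) their autocovariance need not tend to zero. Unbounded ratios $\gamma(0)/K^2$ are necessary: $\Delta$ is non-increasing, so \eqref{Delta} gives $\Delta(\rho)>0$ for every $\rho$. We do not claim that the rate in Theorem \ref{t2} is optimal. The estimator used for \eqref{kappa}, evaluated on $x_t=t$, shows that it cannot be smaller than a multiple of $\delta\log(1/\delta)$.
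\end{remark}

\section{Examples}\label{examples}

We consider the two Gaussian models simulated by \citet{bll}.

\subsection{The moving average case}

Take $\mathtt{MA(1)}$ noise with $\gamma(0)=1$ and $\gamma(1)=0.4$, together with $\alpha=0.1$ and $K=0.1$. Then $B=V+0.81\approx0.90$. By \eqref{upper} below, the estimator \eqref{lag} with $J=34$ and $\lambda=0.9^{34}$ satisfies
\[
R(T;\gamma,0.1)\le1.115\,V(\gamma)+0.649 .
\]
This is at most $0.75$ in the present model, and it is below $B$ for every autocovariance with $\gamma(0)\le1$. Here $\rho=100$.

For the slower trend $\sin(\pi t/1000)$ we have $K=\pi/1000$ and $\rho>10^5$. The factor $\beta^{2\rho/b}$ in \eqref{Delta} is then less than $10^{-1000}$.

\subsection{The autoregressive case}

Stationary Gaussian $\mathtt{AR(1)}$ noise has a spectral density bounded away from zero and infinity, so Theorem \ref{t1}(ii) applies. A linear trend can be estimated consistently by least squares in this model, while the error of SES is asymptotically a non-degenerate Gaussian.

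One might therefore run SES by default and switch to least squares whenever diagnostic tests accept a linear trend with $\mathtt{AR(1)}$ noise. No choice of tests makes this safe. If the resulting estimator is consistent for even one such process, it violates \eqref{bll} for some process whose autocovariance vanishes beyond a finite lag.

\section{Proof of the main results}\label{proofs}

\subsection{A nearly least favorable autocovariance}

Set $\sigma_*^2:=b\beta/(2\alpha^2)$. Given an autocovariance $\gamma$ and an integer $J$, define for $j\in\mathbb Z$
\begin{align}\label{defs}
y_j:=\sum_{k=0}^{2J-1}w_k\gamma(j-k),\qquad d^2:=y_0-\sum_{j=0}^{2J-1}w_jy_j,\qquad u_j:=\frac{y_j}{d},\qquad h:=u_0 .
\end{align}
The quantity $d^2$ will be positive whenever we use it, and we take $d>0$.

\begin{lemma}\label{cov}
Let $J$ be large, $N\in\{1,J\}$ and $r_0:=NJ/(2N-1)$. There are $\sigma\ge\sigma_*$ and real numbers $c_i$, vanishing unless $0\le i<NJ$, such that
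\[
\gamma(k)=\sigma^2\ind_{\{k=0\}}+\sum_ic_ic_{i+k}
\]
satisfies $|u_j-u_{j+1}|\le1$ for all $j\ge0$, and
\begin{gather*}
hd=y_0=B(\gamma,1)+O(\beta^J),\\
d=b+O(\beta^J),\qquad h=r_0+O(1),\qquad\gamma(0)=br_0+O(1).
\end{gather*}
\end{lemma}

\begin{proof}
We first construct $\gamma$ up to a scalar factor. Take $c_i=(-1)^{\lfloor i/J\rfloor}/\sqrt{2N-1}$ for $0\le i<NJ$, and put $r_k:=\sum_ic_ic_{i+k}$. For $0\le n<N$ and $0\le q\le J$, counting pairs gives
\[
(2N-1)\,r_{nJ+q}=(-1)^n\big[(N-n)(J-q)-(N-n-1)q\big].
\]
Thus the differences $r'_k:=r_k-r_{k+1}$ satisfy $|r'_k|\le1$ and $r'_{-1-k}=-r'_k$ for all $k$, and $r'_k=1$ for $0\le k<J$. For large $J$, the number $e:=\sum_{k\ge0}w_kr'_{-1-k}$ therefore lies in $[-1,0]$. Take
\[
\sigma^2:=\beta(1-e)/\alpha^2\in[\beta/\alpha^2,\,2\beta/\alpha^2].
\]

Let $\bar y_j:=\sum_{k\ge0}w_k\gamma(j-k)$ be the untruncated version of $y_j$. For $j\ge0$,
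\[
\bar y_j-\bar y_{j+1}=\sum_{k=0}^jw_kr'_{j-k}+\beta^{j+1}e+\sigma^2\alpha^2\beta^j=\sum_{k=0}^jw_kr'_{j-k}+\beta^{j+1}.
\]
Since $\sum_{k\le j}w_k+\beta^{j+1}=1$, this lies in $[-1,1]$, and it equals $1$ for $j<J$. Summation by parts gives
\[
\bar y_0-V(\gamma)=\sum_{j\ge0}w_j(\bar y_0-\bar y_j)=\sum_{j\ge0}\beta^{j+1}(\bar y_j-\bar y_{j+1})=b+O(\beta^J).
\]
Truncating the weights at $2J$ changes each $\bar y_j$, and $V(\gamma)$, by at most $2\gamma(0)\beta^{2J}=O(\beta^J)$. Hence
\begin{gather*}
d^2=b+O(\beta^J),\qquad y_0=V(\gamma)+b+O(\beta^J),\\
\Lambda:=\sup_{j\ge0}|y_j-y_{j+1}|=1+O(\beta^J).
\end{gather*}
Also $\gamma(0)$ and $y_0$ are $r_0+O(1)$, because $|r_k-r_0|\le|k|$.

Finally, multiply $\sigma$ and the $c_i$ by $d/\Lambda$. This multiplies $\gamma$ by $d^2/\Lambda^2=b+O(\beta^J)$. In terms of the old quantities, the new $d$ is $d^2/\Lambda$ and the new $u_j$ is $y_j/\Lambda$. All the claims follow.
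\end{proof}

\subsection{Embedding the Bayes problem in one process}

Fix $J$, $N$ and $\gamma$ as in Lemma \ref{cov}. Put $L:=(N+2)J$, so that $u_j=0$ for $|j|\ge L$. For two sequences of innovations $\xi$ and $\eta$, let
\[
F_t:=\sigma\xi_t+\sum_ic_i\eta_{t-i}.
\]
If the innovations are uncorrelated with unit variance, $F$ has autocovariance $\gamma$.

The \emph{window} at time $\tau>2L$ is $I_\tau:=\{t:|t-\tau|\le2L\}$. The \emph{block} at $\tau$ is the vector $Z$ consisting of $\xi_t$ for $t\in I_\tau$ and $\eta_t$ for $\tau-L<t\le\tau$. There is a vector $a\neq0$, independent of $\tau$, such that
\[
\sum_{j=0}^{2J-1}w_jF_{\tau-j}=\langle a,Z\rangle .
\]
Computing variances gives $|a|^2=y_0-d^2=hd-d^2$, so Section \ref{bayes} applies. Computing covariances shows that the inner product of $a$ with the block coefficients of $F_{\tau-j}$ is $y_j$. Hence
\begin{align}\label{shift}
\text{adding $sa/d$ to the block at $\tau$ adds $su_{\tau-t}$ to $F_t$, for every $t$.}
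\end{align}

The next lemma supplies balanced laws with a prescribed component.

\begin{lemma}\label{balanced}
Let $\nu$ be a measure of mass at most one on $\{|\langle a,z\rangle|\le h\}$, and let $\nu^-$ be its image under $z\mapsto-z$. Suppose that $0<p\le d/(4h)$ and $p\int|z|^2d\nu\le1/4$. Then there is a balanced law
\[
Q=p\nu+p\nu^-+(1-q)Q',
\]
where $q$ is the mass of $2p\nu$ and $Q'$ is a probability law whose density and support are bounded independently of $\nu$ and $p$.
\end{lemma}

\begin{proof}
We have $q\le d/(2h)\le1/2$. The matrix
\[
\Sigma:=\frac1{1-q}\Big(I+\frac{aa^\top}{d^2}-2p\int zz^\top d\nu\Big)
\]
satisfies $I/2\preceq\Sigma\preceq(2h/d)I$. It also satisfies $a^\top\Sigma a\le h^2/A^2$, where $A>1$ is given by $A^2=(1-d/(2h))/(1-d/h)$.

Let $\Xi$ have i.i.d.\ symmetric coordinates of unit variance, with a fixed bounded density supported in $[-A,A]$. Let $O$ be an orthogonal matrix whose first column is $\Sigma^{1/2}a/|\Sigma^{1/2}a|$, and let $Q'$ be the law of $\Sigma^{1/2}O\Xi$. It is symmetric with second moment $\Sigma$, and
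\[
|\langle a,\Sigma^{1/2}O\Xi\rangle|=|\Sigma^{1/2}a|\,|\Xi_1|\le h .
\]
So $Q$ is balanced. The bounds on $\Sigma$ give those on the density and support of $Q'$.
\end{proof}

Since the risk is a limit along a single process, the Bayes problem must be repeated infinitely often. Choose the following:
\begin{itemize}
\item times $\tau_1<\tau_2<\cdots$ with disjoint windows;
\item a real sequence $\mu$ with increments bounded by $1$, constant on each $[\tau_n-L,\tau_n+L]$;
\item balanced laws $Q_n$ and independent pairs $(s_n,Z_n)$, where $s_n$ is a uniform sign and the block $Z_n$ at $\tau_n$ has conditional law $Q_n^{s_n}$;
\item centered orthonormal variables for all the remaining innovations, independent of these pairs.
\end{itemize}
Define
\begin{align}\label{Y}
Y_t:=\mu_t+F_t+\sum_ns_n\big(u_{|t-\tau_n|}-u_{\tau_n-t}\big).
\end{align}
The $n$th summand vanishes unless $\tau_n<t<\tau_n+L$. Its role is to keep the trend Lipschitz after time $\tau_n$. We write $[v]_h$ for the projection of $v\in\mathbb R$ onto $[-h,h]$.

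\begin{lemma}\label{embed}
For every estimator $T$,
\[
\limsup_{n\to\infty}\E\Big[\big([T_{\tau_n}(Y)-\mu_{\tau_n}]_h-\langle a,Z_n\rangle\big)^2\Big]\le R(T;\gamma,1)-B(\gamma,1)+C\beta^J .
\]
\end{lemma}

\begin{proof}
Condition on $s=(s_n)_{n\ge1}$. By \eqref{moments} and \eqref{shift}, $Y$ has autocovariance $\gamma$ and trend
\[
\mu_t+\sum_ns_nu_{|t-\tau_n|}.
\]
The increments of this trend are bounded by $1$, because each bump is supported inside an interval where $\mu$ is constant. Its value at $\tau_n$ is $\mu_{\tau_n}+s_nh$.

Put $\tilde T_n:=[T_{\tau_n}(Y)-\mu_{\tau_n}]_h$. Projection does not increase the distance to $s_nh$, so
\[
\limsup_n\E[(\tilde T_n-s_nh)^2\mid s]\le R(T;\gamma,1).
\]
These conditional expectations are at most $4h^2$. By the reverse Fatou lemma, the same inequality holds without conditioning.

The vector $(Y_1,\dots,Y_{\tau_n})$ is a function of $Z_n$ and of variables independent of $(s_n,Z_n)$. Hence \eqref{posterior} gives
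\[
\E[(\tilde T_n-s_nh)^2]=\E[(\tilde T_n-\langle a,Z_n\rangle)^2]+hd ,
\]
and $hd\ge B(\gamma,1)-C\beta^J$ by Lemma \ref{cov}.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

\emph{Limits on the gain.} Take $N=J$, $\mu=0$, the balanced law given by $\nu=0$, and i.i.d.\ standard Gaussian innovations outside the blocks. Lemmas \ref{cov} and \ref{embed} yield an autocovariance $\gamma_J$ such that, for every estimator $T$,
\begin{align}\label{lower}
\gamma_J(0)\le\frac{bJ}2+C,\qquad R(T;\gamma_J,1)\ge V(\gamma_J)+b^2-C\beta^J .
\end{align}
Choosing the largest $J$ with $bJ/2+C\le\rho$ proves the upper bound in \eqref{Delta}. Since $V(\gamma_J)\le\gamma_J(0)$, inequality \eqref{lower} also gives
\[
(1-\kappa(\delta))\,b^2\le\delta\Big(\frac{bJ}2+C\Big)+C\beta^J .
\]
The choice $J=\lceil\log(1/\delta)/\log(1/\beta)\rceil$ proves the lower bound on $\kappa(\delta)$ in \eqref{kappa}.

\emph{Attainment.} Let $T$ be given by \eqref{lag} with $0<\lambda\le\beta^J$. By \eqref{rep},
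\[
m_t-T_t(m)=\sum_{k\ge1}\big[(1+\lambda)\beta^k-\lambda\beta^{\max(k-J,0)}\big](m_{t-k+1}-m_{t-k}).
\]
The coefficients are non-negative and sum to $b-\lambda J$. Bounding the noise by the triangle inequality in $L^2$, we get
\begin{align}\label{upper}
R(T;\gamma,K)\le(1+2\lambda)^2V(\gamma)+(b-\lambda J)^2K^2 .
\end{align}

For \eqref{kappa}, define $\lambda$ by $(1+2\lambda)^2=1+\delta$ and take the largest $J$ with $\beta^J\ge\lambda$. Then $\lambda=\delta/4+O(\delta^2)$ and $J=\log(1/\delta)/\log(1/\beta)+O(1)$. The resulting inequality $\kappa(\delta)\le(1-\lambda J/b)^2$ is the required upper bound.

For \eqref{Delta}, take $J=\lceil2\rho/b\rceil+1$ and $\lambda=\beta^J$. Then $2bJ-4\rho\ge2b$, so for large $\rho$
\[
\Delta(\rho)\ge\lambda\big(2bJ-4\rho-\lambda J^2-4\lambda\rho\big)\ge b\lambda\ge b\beta^2\beta^{2\rho/b}.
\]
This completes the proof. \qed

\subsection{Convergence in probability}

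Write $D_t:=T_t-S_t$. The hypotheses of Theorems \ref{t1} and \ref{t2} are preserved when $T_t(x)$ is replaced by $T_t(\omega x)/\omega$ with $\omega>0$. We may therefore divide $X$ by any positive constant, and Theorem \ref{t1}(ii) follows from part (a) below.

\begin{proposition}\label{prob}
Let $\delta\ge0$, and suppose that $R(T;\gamma,1)\le(1+\delta)B(\gamma,1)$ for all finitely supported $\gamma$. Let $X=m+\epsilon$, with $\epsilon=U+G$ as in Theorem \ref{t1}(ii). Assume that the increments of $m$ are bounded by $1/2$ and that the covariance matrix of $\epsilon$ is at most $\sigma_*^2I$.
\begin{enumerate}
\item[(a)] If $\delta=0$, then $D_t(X)\to0$ in probability.
\item[(b)] If $U=0$ and $\delta>0$ is small, then
\[
\limsup_{t\to\infty}\E\min\{1,D_t(X)^2\}\le C\delta\log^4(1/\delta).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a large $J$ and use Lemma \ref{cov} with $N=1$. Then $L=3J$, $h=J+O(1)$ and $B(\gamma,1)=O(J)$. For a path $x$, define
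\begin{align*}
\ell_\tau(x)&:=\sum_{j=0}^{2J-1}w_j(x_{\tau-j}-m_\tau),\\
f_\tau(x)&:=\min\big\{1,\big([T_\tau(x)-m_\tau]_h-\ell_\tau(x)\big)^2\big\}\,\ind_{\{|\ell_\tau(x)|\le h\}},
\end{align*}
and put $q_J:=\limsup_\tau\E f_\tau(X)$. We will alter $X$ on sparse windows without losing the discrepancy $q_J$, and then recognize the altered process as a component of \eqref{Y}.

\emph{Step 1: reduction to $q_J$.} If $|\ell_\tau|\le h-1$, removing the projection does not change $f_\tau$. Moreover,
\[
S_\tau-m_\tau-\ell_\tau=\beta^{2J}(S_{\tau-2J}-m_\tau),
\]
which has second moment $O(J^2\beta^{4J})$ when evaluated at $X$. Therefore
\begin{align}\label{reduce}
\limsup_\tau\E\min\{1,D_\tau(X)^2\}\le2q_J+C\beta^J+\sup_{\tau>2L}\Prob(|\ell_\tau(X)|>h-1).
\end{align}
The mean and variance of $\ell_\tau(X)$ are $O(1)$. So the last term is $O(J^{-2})$ in general, and $O(\beta^J)$ in the Gaussian case $U=0$. It remains to bound $q_J$, and we may assume $q_J>0$.

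\emph{Step 2: a replacement for one window.} On $I_\tau$, let $\mu^\tau$ equal $m_\tau$ for $|t-\tau|\le L$, agree with $m$ at $\tau\pm2L$, and be linear in between. Its increments are bounded by $1$.

Consider the block with $\xi_t=(X_t-\mu_t^\tau)/\sigma$ and $\eta_t=0$. For this block $\langle a,Z\rangle=\ell_\tau(X)$ and $\E|Z|^2=O(J^3)$. Let $\nu_\tau$ be its law restricted to $\{|\langle a,z\rangle|\le h\}$. Lemma \ref{balanced} applies with $p=cJ^{-3}$ and gives a balanced law $Q_\tau\ge p\nu_\tau$.

Draw a uniform sign $s$ and a block from $Q_\tau^s$, set all other innovations to zero, and define
\[
W_t^\tau:=\mu_t^\tau+F_t+s(u_{|t-\tau|}-u_{\tau-t}),\qquad t\in I_\tau .
\]
This vector has two properties.
\begin{enumerate}
\item[(P1)] Let $\psi\ge0$ depend only on the coordinates $t\in I_\tau$ with $t\le\tau$, and vanish where $|\ell_\tau|>h$. Then $\E\psi(W^\tau)\ge p\,\E\psi(X)$.
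\item[(P2)] The vector $(W^\tau_t-m_t)_{t\in I_\tau}$ has a density and a second moment, both bounded uniformly in $\tau$.
\end{enumerate}
Property (P1) holds because the block has marginal law $Q_\tau\ge p\nu_\tau$ and the term containing $s$ vanishes for $t\le\tau$.

For (P2), the second moment bound is immediate. For the density, condition on $s$ and use $Q_\tau^s\le2Q_\tau$. The images of $\nu_\tau$ and $\nu_\tau^-$ under $Z\mapsto(F_t)_{t\in I_\tau}$ are dominated by the laws of $\pm(X_t-\mu_t^\tau)_{t\in I_\tau}$. These have densities bounded by the maximum of the density of $(G_t)_{t\in I_\tau}$. The law $Q'$ has uniformly bounded density and support, so its image under this fixed surjective linear map has uniformly bounded density too.

\emph{Step 3: choice of the windows.} Let $P$ be the law of $X$. Since $L^1(P)$ is separable, there is an infinite set $\mathcal T$ of times along which $\E f_\tau(X)\to q_J$ and $f_\tau$ converges weak-$*$ in $L^\infty(P)$. Its limit $g$ may be taken Borel with values in $[0,1]$, and $\E g(X)=q_J$.

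For a process $X'$, let $X'[\tau]$ be obtained by replacing its coordinates in $I_\tau$ with a copy of $W^\tau$, independent of everything chosen so far. We construct $\tau_1<\tau_2<\cdots$ in $\mathcal T$, with disjoint windows, such that the processes $X^0:=X$ and $X^n:=X^{n-1}[\tau_n]$ satisfy
\begin{align}\label{induction}
\mathrm{Law}(X^n)\ll P,\qquad\E g(X^n)>q_J/2,\qquad\E f_{\tau_n}(X^{n-1})>q_J/2 .
\end{align}

Suppose that $X'=X^{n-1}$ has been constructed, and consider windows lying after all earlier ones. We claim that for each $\vartheta>0$ there is $M<\infty$, independent of $\tau$, such that
\begin{align}\label{uac}
\E\psi(X'[\tau])\le\vartheta+M\,\E\psi(X')\quad\text{for all Borel }\psi:\mathbb R^{\mathbb N}\to[0,1].
\end{align}
By (P2), choose $A$ so that, outside an event of probability $\vartheta$, the restrictions of $W^\tau-m$ and of $U$ to $I_\tau$ both have norm at most $A$. Condition on $U$ and on the coordinates of $X'$ outside $I_\tau$. The restriction of $X'-m$ to $I_\tau$ is then Gaussian, centered at the restriction of $U$. When that center has norm at most $A$, the Gaussian density is bounded below on the ball of radius $A$. The density of $W^\tau-m$ is bounded above by (P2). Comparing the two densities proves \eqref{uac}.

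Since $\vartheta$ is arbitrary, \eqref{uac} gives $\mathrm{Law}(X'[\tau])\ll\mathrm{Law}(X')\ll P$. Next choose a function $g_0$ of finitely many coordinates, with values in $[0,1]$, such that $\E|g-g_0|(X')\le\vartheta/(M+1)$. Eventually $g_0(X'[\tau])=g_0(X')$, and then \eqref{uac} with $\psi=|g-g_0|$ yields
\[
|\E g(X'[\tau])-\E g(X')|\le2\vartheta .
\]
Thus $\E g(X'[\tau])\to\E g(X')>q_J/2$. Also $\E f_\tau(X')\to\E g(X')$ along $\mathcal T$, because $\mathrm{Law}(X')\ll P$. Any sufficiently late $\tau_n\in\mathcal T$ therefore satisfies \eqref{induction}.

\emph{Step 4: completion to a weakly stationary noise.} Let $\mu=\mu^{\tau_n}$ on $I_{\tau_n}$ and $\mu=m$ elsewhere. Let $(s_n,Z_n)$ be the pairs used in Step 3. Outside the blocks, set
\[
\xi_t:=\epsilon_t/\sigma+\sqrt2\,\chi\,\xi'_t,\qquad\eta_t:=\sqrt2\,\chi\,\eta'_t .
\]
Here $\chi$ is uniform on $\{0,1\}$, the $\eta'_t$ are i.i.d.\ standard Gaussian, and $\xi'$ is centered Gaussian with covariance $I-\mathrm{Cov}(\epsilon)/\sigma^2\succeq0$. These three objects are independent of each other and of everything else.

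The innovations so defined are centered, orthonormal and independent of the pairs $(s_n,Z_n)$. Hence Lemma \ref{embed} applies to the process \eqref{Y}. We have $\mu_{\tau_n}=m_{\tau_n}$ and $\langle a,Z_n\rangle=\ell_{\tau_n}(Y)$. On the event $\{\chi=0\}$, the process $Y$ coincides with $X^n$ up to time $\tau_n$. Therefore
\[
\tfrac12\limsup_n\E f_{\tau_n}(X^n)\le C(\delta J+\beta^J).
\]
Let $\tilde X^n$ be obtained from $X^{n-1}$ by replacing its coordinates in $I_{\tau_n}$ with an independent copy of themselves. Applying (P1) conditionally on the earlier coordinates, we obtain
\begin{align}\label{key}
\limsup_n\E f_{\tau_n}(\tilde X^n)\le CJ^3(\delta J+\beta^J).
\end{align}

If $U=0$, then $\tilde X^n$ and $X^{n-1}$ have the same law. So \eqref{induction} and \eqref{key} give $q_J\le CJ^3(\delta J+\beta^J)$. Part (b) follows from \eqref{reduce} with $J=\lceil\log(1/\delta)/\log(1/\beta)\rceil$.

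\emph{Step 5: dependent noise.} Now let $\delta=0$. We use standard properties of entropy, for which see \citet{ct}. Let $H_k$ be the differential entropy of $(\epsilon_1,\dots,\epsilon_k)$. The ratio $H_k/k$ is bounded above because the variance is finite, and below because of the component $G$. By strict stationarity, $H_{k+1}-H_k$ decreases to the finite limit $\bar H=\lim H_k/k$. Thus the mutual information between $(\epsilon_1,\dots,\epsilon_k)$ and the next $2L+1$ values is
\[
H_k+H_{2L+1}-H_{k+2L+1}\le H_{2L+1}-(2L+1)\bar H=:\iota_J ,
\]
and $\iota_J=o(J)$.

Let $P_1$ and $P_2$ be the laws of the first $\tau_n$ coordinates of $X^{n-1}$ and $\tilde X^n$. The relative entropy of $P_1$ with respect to $P_2$ is the mutual information between $(X^{n-1}_t)_{t<\tau_n-2L}$ and $(X_t)_{\tau_n-2L\le t\le\tau_n}$. The first vector is a function of $(\epsilon_t)_{t<\tau_n-2L}$ and of variables independent of $\epsilon$. By data processing, this relative entropy is at most $\iota_J$.

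Since $0\le f_{\tau_n}\le1$, the variational inequality for relative entropy gives, for every $v>0$,
\[
v\int f_{\tau_n}dP_1\le\iota_J+\log\int e^{vf_{\tau_n}}dP_2\le\iota_J+\log\Big(1+e^v\int f_{\tau_n}dP_2\Big).
\]
Take $v=\frac J2\log(1/\beta)$ and let $n\to\infty$. By \eqref{induction} and \eqref{key},
\[
\frac{J\log(1/\beta)}{4}\,q_J\le\iota_J+\log\big(1+CJ^3\beta^{J/2}\big)=o(J).
\]
So $q_J\to0$, and part (a) follows by letting $J\to\infty$ in \eqref{reduce}.
\end{proof}

\subsection{Proof of Theorems \ref{t1} and \ref{t2}}

We prove Theorem \ref{t1}(i), which is the case $\delta=0$, together with Theorem \ref{t2}. Let $X\in\mathcal P(\gamma,K)$ have trend $m$. After dividing by $2K+\sqrt{\gamma(0)}$, we may assume that $K\le1/2$ and $\gamma(0)\le1$.

Let $G$ be i.i.d.\ centered Gaussian with variance $\sigma_*^2$. Choose $\zeta\in\,]0,1]$ with $\zeta\ge\delta$ such that
\begin{align}\label{zeta}
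\limsup_t\E\min\{1,D_t(x+G)^2\}\le\zeta
\end{align}
for every $x$ with increments bounded by $1/2$. By Proposition \ref{prob}, $\zeta$ may be arbitrarily small if $\delta=0$, and we may take $\zeta=C\delta\log^4(1/\delta)$ otherwise.

Let $A=\pm\zeta^{-1/2}$ and $X':=m-2A+G$. Toss one independent fair coin, and observe the whole of $X$ or the whole of $X'$ according to the result. The observed process has trend $m-A$ and autocovariance
\[
A^2+\tfrac12\gamma(k)+\tfrac12\sigma_*^2\ind_{\{k=0\}}.
\]
Its bound $B$ is at most $A^2+C$. Since $\delta A^2\le1$, the hypothesis on $T$ gives
\begin{align}\label{mix}
\limsup_t\Big(\E[(T_t(X)-m_t+A)^2]+\E[(T_t(X')-m_t+A)^2]\Big)\le2A^2+C .
\end{align}
In particular, $T_t(X)$ is eventually integrable.

Put $e_t:=S_t(m)-m_t$, so that $|e_t|\le b$. Expanding the first square in \eqref{mix} gives
\begin{align}\label{first}
\E[(T_t(X)-m_t+A)^2]\ge A^2+2A\big(e_t+\E D_t(X)\big).
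\end{align}
For the second square, write $T_t(X')-m_t+A=D'_t+z_t$, where $D'_t:=D_t(X')$ and $z_t:=e_t-A+S_t(G)$. Pointwise,
\[
(D'_t+z_t)^2\ge z_t^2-z_t^2\ind_{\{|D'_t|>1\}}-2|z_t|\min\{1,|D'_t|\}.
\]
We have $\E z_t^2\ge A^2-2Ae_t$. By \eqref{zeta} and the Cauchy--Schwarz inequality, the expectations of the two subtracted terms have upper limits at most $2A^2\zeta+C$ and $2(|A|+C)\sqrt\zeta$. Both are $O(1)$. So, eventually,
\begin{align}\label{second}
\E[(T_t(X')-m_t+A)^2]\ge A^2-2Ae_t-C .
\end{align}
Combining \eqref{mix}, \eqref{first} and \eqref{second} yields $\limsup_tA\,\E D_t(X)\le C$. Using both signs of $A$, we conclude that
\[
\limsup_t|\E D_t(X)|\le C\sqrt\zeta .
\]
This proves Theorem \ref{t2} and the first statement of Theorem \ref{t1}(i). The statement about real sequences is the case $\gamma\equiv0$.

It remains to prove Theorem \ref{t1}(iii). Given $\gamma$ and $K$, consider
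\[
X_t:=Kt+\sqrt{2\gamma(0)}\cos(\Omega t+\Phi).
\]
Here $\Omega$ has the normalized spectral measure of $\gamma$ as its law (any law if $\gamma\equiv0$), and $\Phi$ is independent and uniform on $[0,2\pi]$. Then $X\in\mathcal P(\gamma,K)$. Every path of $X$ has bounded increments, so $D_t(X)\to0$ along every path by part (i).

The error $z_t:=S_t(X)-Kt$ is bounded by a deterministic constant, and $\E z_t^2\to B(\gamma,K)$ by Section \ref{bayes}. Since
\[
(T_t(X)-Kt)^2\ge z_t^2-2|z_t|\min\{|z_t|,|D_t(X)|\},
\]
dominated convergence gives $R(T;\gamma,K)\ge B(\gamma,K)$. The reverse inequality is the hypothesis. \qed

\end{document}
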